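\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\begin{center}
{\bf REAL ROOTS OF KAC POLYNOMIALS WITH FINITE VARIANCE:}\\
{\bf A SHORT PROOF OF THE LOCAL DENSITY LAW}
\vskip 0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a polynomial with $n$ coefficients $\mu_n+\xi_j$, where the
$\xi_j$ are real i.i.d.\ variables of mean zero and variance one, and
$n\mu_n^2$ has a finite limit. Their law is either fixed or varies with
$n$ with uniformly integrable squares. We give a short proof that the
mean number of real roots in a fixed window on the scale $n^{-1}$ around
$t=1$ has the universal limit proposed by Aldous and Fyodorov, once a
factor of two and a sign in their formula are corrected. The only limit
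theorem used is the ordinary central limit theorem. The main step is an
exponential tail bound for the number of roots, uniform in $n$, which
comes from one application of H\"older's inequality. It also shows that
all higher moments of the number of roots have universal limits.
\end{abstract}

\section{Introduction}

The study of the real roots of
\begin{equation}\label{poly}
f_n(t)=c_0+c_1t+\dots+c_{n-1}t^{n-1}
\end{equation}
with independent, identically distributed coefficients starts from the
Gaussian case. For standard normal $c_j$, Kac \cite{Kac} computed the
mean density $p_n(t)$ of the roots exactly. His formula gives
\begin{equation}\label{kac}
\lim_{n\to\infty}p_n(t)=\frac{1}{\pi|1-t^2|}\quad(t\ne\pm1),\qquad
p_n(\pm1)=\frac1\pi\sqrt{\frac{n^2-1}{12}},
\end{equation}
and about $\frac2\pi\log n$ roots in all. Ibragimov and Maslova
\cite{IM}, building on Erd\H{o}s and Offord \cite{EO}, extended this
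leading term to all nondegenerate centred laws of finite variance. They
also showed that a fixed nonzero mean halves it.

Aldous and Fyodorov \cite{AF} examined how the roots near $t=1$
disappear. For $1-t$ of order $n^{-1}$ and a mean of order $n^{-1/2}$,
they stated an explicit limiting density, common to all laws of finite
variance. They supported it, for zero mean, by inserting a local central
limit theorem into the Kac formula. This requires a joint density for
$f_n$ and $f_n'$, which discrete coefficients do not have.

Several rigorous approaches have since appeared. Michelen \cite{Mi}
proved that for centred coefficients of finite variance the rescaled
roots converge in distribution to the zeros of a Gaussian function. To
pass from such a statement to expectations one must control rare
polynomials with very many roots in the window, and this is the main
difficulty. The replacement method of Tao and Vu \cite{TV}, simplified by
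Nguyen and Vu \cite{NV} and applied to non-centred coefficients in
\cite{Do,DNO}, does control them. It gives rates of convergence as well,
but assumes a moment of order $2+\varepsilon$.

With only two moments, the closest works are the developments of the
Ibragimov--Maslova method by Flasche \cite{Fl}, for trigonometric
polynomials, and by Flasche and Kabluchko \cite{FK}, for Taylor series.
In \cite{Fl} a small ball estimate is proved for every derivative, by
cutting a Fourier integral into $n+1$ ranges. It is combined with an
iterated Rolle theorem and applied to the twentieth derivative, and
moderate and large numbers of roots are then treated separately. In
\cite{FK} a functional limit theorem is combined with a bound on moments
of order less than two, again proved in two ranges.

Here all the overcrowding estimates are replaced by the single
Lemma~\ref{tail}. Many roots near $1$ force $f_n$ to be small at $d$
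consecutive roots of unity, and this has probability exponentially small
in $d$. One computation covers all $d$ and all $n$. It needs no
Berry--Esseen or Littlewood--Offord estimate. The rest of the proof counts
sign changes on a grid, and uses neither a functional limit theorem nor
the Kac--Rice theorem.

The grid, with the limit $n\to\infty$ taken first, is borrowed from
\cite{EO,IM,Fl}. Bounding the number of zeros by the growth of an
analytic function is the classical argument of Jensen, and \cite{NV}
stresses that one point where the function is not small is enough.
H\"older's inequality for products of characteristic functions is
familiar from Hal\'asz \cite{Ha}. Ferber, Jain and Zhao \cite{FJZ} obtain
bounds exponentially small in the dimension by partitioning a family of
vectors into blocks of high rank. Our contribution is to choose the
evaluation points so that the blocks become exactly orthogonal, which
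reduces the estimate to a one-dimensional Gaussian average.

\section{Local Scaling and Universality}

For each $n$ let $c_j=\mu_n+\xi_j$, where $\xi_0,\dots,\xi_{n-1}$ are real
i.i.d.\ variables with mean zero and variance one. Their law may depend
on $n$, provided that
\begin{equation}\label{UI}
\lim_{T\to\infty}\ \sup_n\ \E\big[\xi_0^2;\ |\xi_0|>T\big]=0 .
\end{equation}
For a fixed law this holds automatically. Fix real numbers $x_1<x_2$, and
let $N_n$ be the number of roots of $f_n$ in $[1-x_2/n,\,1-x_1/n]$,
counted with multiplicity. We set $N_n=0$ if $f_n\equiv0$.

\begin{prop}\label{main}
Under these assumptions, if $n\mu_n^2\to\alpha<\infty$, then
\begin{equation}\label{limit}
\lim_{n\to\infty}\E N_n=\int_{x_1}^{x_2}p_\alpha(v)\,dv,
\end{equation}
where
\begin{equation}\label{density}
p_\alpha(v)=\frac1{2\pi}\sqrt{\frac1{v^2}-\frac1{\sinh^2v}}\;
e^{-\alpha J(v)}\int_0^\infty q\cosh\big(q\sqrt{\alpha M(v)}\big)\,
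e^{-q^2/2}\,dq
\end{equation}
and, with $\Sigma=\sinh v/v$,
\begin{equation}\label{JM}
J(v)=\frac{\sinh^2(v/2)}{(v/2)^2}\,\frac1{\Sigma+1},\qquad
M(v)=\frac{\Sigma}{\cosh^2(v/2)}\,\frac{\Sigma-1}{\Sigma+1}.
\end{equation}
Values at $v=0$ are defined by continuity. If $n\mu_n^2\to\infty$, then
$\E N_n\to0$.
\end{prop}

This is Proposition 2.1 of \cite{AF} with two misprints corrected. The
prefactor there is $1/\pi$, and $M$ has the opposite sign. The
normalization $\E c_j^2=1$ of \cite{AF} reduces to ours on dividing by
$\sqrt{1-\mu_n^2}$, which changes neither the roots nor $\alpha$. That
paper does not specify how the law depends on $n$. In
Section~\ref{disc} we check the two corrections and show that arbitrary
dependence on $n$ cannot be allowed.

Replacing $f_n$ by $-f_n$ if necessary, we assume $\mu_n\ge0$. Write
\[
F_n(z)=n^{-1/2}f_n(1-z/n),\qquad \|F\|_r=\max_{|z|\le r}|F(z)|,\qquad
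K_n=\sqrt{1+n\mu_n^2}.
\]
Thus $N_n$ counts the zeros of $F_n$ in $[x_1,x_2]$. Put
$R=\max(|x_1|,|x_2|)$, and let $g$ denote a standard normal variable.

Every derivative of $F_n$ at $0$ has the form $n^{-1/2}\sum_jc_jw_j$
with deterministic real $|w_j|\le1$, so its second moment is at most
$K_n^2$. Summing the Taylor series gives
\begin{equation}\label{size}
\E\|F_n^{(k)}\|_r\le K_ne^r\qquad(k\ge0,\ r\ge0).
\end{equation}

\begin{lem}\label{tail}
There is $\rho<1$ such that, for all integers $n,d\ge1$,
\[
\Prob\big(F_n\not\equiv0\text{ has at least $100d$ zeros in }
|z|\le4\pi d\big)\le e\rho^d+K_ne^{-d}.
\]
\end{lem}

\begin{proof}
The event is empty if $d>n$, so let $d\le n$. Put $m=\lfloor n/d\rfloor$
and $L=md$, so that $n/2<L\le n$, and define
\[
\omega=e^{2\pi i/L},\qquad Q=\frac1L\sum_{l=0}^{d-1}|f_n(\omega^l)|^2,
\qquad r=4\pi d .
\]

\emph{Many zeros make $Q$ small.} Since $|n(1-\omega^l)|\le r$ for
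$0\le l<d$, we have $Q\le2d\|F_n\|_r^2$. Suppose that $F_n$ has zeros
$\zeta_1,\dots,\zeta_{100d}$ in $|z|\le r$. The maximum principle for
$F_n(z)/\prod_k(z-\zeta_k)$ on $|z|\le5r$ gives
$\|F_n\|_r\le(2r/4r)^{100d}\|F_n\|_{5r}$. Hence either $Q\le2$ or
$\|F_n\|_{5r}>2^{100d}/\sqrt d$. By (\ref{size}) and Markov's inequality,
the latter has probability at most
$K_n\sqrt d\,2^{-100d}e^{20\pi d}\le K_ne^{-d}$.

\emph{$Q$ is rarely small.} As $\Prob(Q\le2)\le e\,\E e^{-Q/2}$, it
suffices to prove $\E e^{-Q/2}\le\rho^d$. Take standard normal variables
$a_l,b_l$, independent of each other and of the coefficients, and set
\[
Y_j=\frac1{\sqrt L}\sum_{l=0}^{d-1}
\Big(a_l\cos\frac{2\pi lj}L+b_l\sin\frac{2\pi lj}L\Big).
\]
Given the coefficients, $\sum_{j<n}c_jY_j$ is centred normal with
variance $Q$. So if $\varphi$ is the characteristic function of $c_0$,
\[
\E e^{-Q/2}=\E\exp\Big(i\sum_{j<n}c_jY_j\Big)
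=\E\prod_{j<n}\varphi(Y_j)\le\E\prod_{j<L}|\varphi(Y_j)| .
\]
The covariance $\E Y_jY_{j+ms}=L^{-1}\sum_{l<d}\cos(2\pi ls/d)$ equals
$1/m$ for $s=0$ and vanishes for $0<|s|<d$. Thus, within each residue
class modulo $m$, the $d$ variables $Y_j$ with $0\le j<L$ are independent
copies of $g/\sqrt m$. H\"older's inequality over the $m$ classes gives
\[
\E\prod_{j<L}|\varphi(Y_j)|
\le\prod_{j=0}^{m-1}\Big(\E\prod_{s=0}^{d-1}|\varphi(Y_{j+ms})|^m\Big)^{1/m}
=\Big(\E\,|\varphi(g/\sqrt m)|^m\Big)^d .
\]
Finally,
$|\E e^{iy\xi_0}-1+y^2/2|\le y^2\,\E[\xi_0^2\min(1,|y\xi_0|)]$. By
(\ref{UI}) there is therefore $\delta>0$, independent of $n$, with
$|\varphi(y)|\le e^{-y^2/4}$ for $|y|\le\delta$. For every $m\ge1$ it
follows that
\[
\E\,|\varphi(g/\sqrt m)|^m\le
\E\big[e^{-g^2/4};\,|g|\le\delta\big]+\Prob(|g|>\delta)=:\rho<1 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Let first $\alpha<\infty$. Constants $C$ do not depend on $n$ or on the
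mesh $h$ below. The $K_n$ are bounded, so Lemma~\ref{tail} with $d\ge R$
gives
\begin{equation}\label{moments}
\sup_n\E N_n^\nu<\infty\qquad\text{for every }\nu\ge1 .
\end{equation}

We use the central limit theorem in the following form
\cite[Sections 27 and 29]{Bi}. If the vectors $w_{n,j}$ are uniformly
bounded and $n^{-1}\sum_jw_{n,j}w_{n,j}^{\mathsf T}\to\Gamma$, then
$n^{-1/2}\sum_j\xi_jw_{n,j}$ tends in law to a centred Gaussian vector
with covariance $\Gamma$. Lindeberg's condition is supplied by
(\ref{UI}). Now $(1-v/n)^j=e^{-vj/n}+O(1/n)$ uniformly in $j<n$, so the
means and covariances of $F_n$ converge as Riemann sums. Hence the values
of $F_n$ at finitely many real points converge jointly in law to those of
\[
F(v)=\int_0^1e^{-vs}\,(dW_s+\sqrt\alpha\,ds),
\]
where $W$ is a Brownian motion. The variance of $F(v)$ is
$A(v)=e^{-v}\sinh v/v>0$.

\medskip
\emph{From roots to sign changes.} Divide $[x_1,x_2]$ into cells of equal
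length $h\le1$, with nodes $v_k=x_1+kh$. Let $S_{n,h}$ be the number of
cells with $F_n(v_k)F_n(v_{k+1})<0$, and let $S_h$ be the same count for
$F$. Then $S_{n,h}\le N_n$. For fixed $h$ the variables $S_{n,h}$ are
bounded and tend to $S_h$ in law, because $F$ almost surely vanishes at
no node.

If $S_{n,h}\ne N_n$, then $F_n$ vanishes at a node, or some cell
$[v_k,v_{k+1}]$ contains two zeros $\zeta,\zeta'$, counted with
multiplicity. In the second case Rolle's theorem gives
$F_n(v_k)=\frac12F_n''(\eta)(v_k-\zeta)(v_k-\zeta')$ for some $\eta$ in
the cell. In both cases $\min_k|F_n(v_k)|\le h^2\|F_n''\|_R$, and so
\[
\Prob(S_{n,h}\ne N_n)\le\Prob\big(\|F_n''\|_R>h^{-1/2}\big)
+\sum_k\Prob\big(|F_n(v_k)|\le h^{3/2}\big).
\]
The first term is at most $Ch^{1/2}$ by (\ref{size}). The sum has
$O(1/h)$ terms, and each has a limit at most $Ch^{3/2}$, since the
densities of the $F(v_k)$ are uniformly bounded. By Cauchy--Schwarz and
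(\ref{moments}),
\begin{equation}\label{compare}
\limsup_{n\to\infty}\big|\E N_n-\E S_h\big|
\le\limsup_{n\to\infty}\E\big[N_n;\ S_{n,h}\ne N_n\big]\le Ch^{1/4}.
\end{equation}
It remains to find the limit of $\E S_h$ as $h\to0$.

\medskip
\emph{The Gaussian computation.} As in \cite{EK}, we normalize to unit
variance. Put $\psi_v(s)=e^{-vs}/\sqrt{A(v)}$ and
$X(v)=F(v)/\sqrt{A(v)}$, and let $X'(v)$ be the mean square derivative.
Since $\int_0^1\psi_v^2\,ds=1$, the functions $\psi_v$ and
$\partial_v\psi_v=-(s+A'/2A)\psi_v$ are orthogonal. Therefore $X(v)$ and
$X'(v)$ are independent normal variables, with means $\sqrt\alpha\,u$ and
$\sqrt\alpha\,u'$ and variances $1$ and $\gamma^2$, where
\begin{align*}
u^2&=\Big(\int_0^1\psi_v\,ds\Big)^2=\frac{\tanh(v/2)}{v/2}
=\frac{\Sigma}{\cosh^2(v/2)},\\
\gamma^2&=\int_0^1(\partial_v\psi_v)^2\,ds=\frac14(\log A)''
=\frac14\Big(\frac1{v^2}-\frac1{\sinh^2v}\Big)>0 .
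\end{align*}

Let $D_{v,h}(x,y)$ be the joint density of $X(v)$ and
$\Delta=(X(v+h)-X(v))/h$, with $\Delta=X'(v)$ when $h=0$. The mean and
covariance of this pair are continuous in
$(v,h)\in[x_1,x_2]\times[0,1]$. The covariance is nonsingular, because
$\gamma>0$ and distinct exponentials are linearly independent. So $D$ is
continuous in all four variables and, by compactness, is bounded by
$Ce^{-y^2/C}$. A sign change means that $X(v)$ lies strictly between $0$
and $-h\Delta$, whence
\[
\frac1h\,\Prob\big(X(v)X(v+h)<0\big)
=\int_0^1d\theta\int_{-\infty}^\infty|y|\,D_{v,h}(-\theta hy,y)\,dy .
\]
By dominated convergence the right side is continuous on the same compact
set of $(v,h)$. As $h\to0$ it therefore tends, uniformly in $v$, to
\[
p(v)=\int_{-\infty}^\infty|y|\,D_{v,0}(0,y)\,dy
=\frac{e^{-\alpha u^2/2}}{\sqrt{2\pi}}\;\gamma\;
\E\big|g+\sqrt\alpha\,u'/\gamma\big| .
\]
Summing over the cells gives $\E S_h\to\int_{x_1}^{x_2}p(v)\,dv$.

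To identify $p$, note that $2u'/u=1/\sinh v-1/v$. Hence
\[
\frac{u'^2}{\gamma^2}=u^2\,\frac{\Sigma-1}{\Sigma+1}=M,\qquad
\frac{u^2+M}2=\frac{u^2\,\Sigma}{\Sigma+1}=J .
\]
Together with
$\E|g+b|=\sqrt{2/\pi}\,e^{-b^2/2}\int_0^\infty q\cosh(bq)e^{-q^2/2}dq$,
this shows $p=p_\alpha$. Letting $h\to0$ in (\ref{compare}) proves
(\ref{limit}).

\medskip
\emph{The case $\beta_n:=\sqrt n\,\mu_n\to\infty$.} For large $n$ we have
$\E F_n\ge\beta_ne^{-2R}$ on $[x_1,x_2]$. Applying (\ref{size}) to the
centred polynomial $F_n-\E F_n$ gives $\Prob(N_n\ge1)\le e^{3R}/\beta_n$.
With $d_n=\lceil\sqrt{\beta_n}\,\rceil$, Lemma~\ref{tail} then yields
\[
\E N_n\le\frac{100\,d_n\,e^{3R}}{\beta_n}
+100\sum_{d\ge d_n}\big(e\rho^d+(1+\beta_n)e^{-d}\big)\longrightarrow0 .
\qedhere
\]
\end{proof}

Since $S_{n,h}$ is also a lower bound for the number of distinct roots,
the proposition holds equally when multiplicities are ignored.

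\section{Examples, Discussion and Open Questions}\label{disc}

The two corrections can be checked at the origin, where (\ref{density})
gives
\[
p_\alpha(v)=\frac{e^{-\alpha/2}}{2\pi\sqrt3}
\Big[1+\Big(\frac\alpha{12}-\frac1{10}\Big)v^2+O(v^4)\Big].
\]
The value $p_0(0)$ equals $\lim p_n(1)/n$ from (\ref{kac}), which
confirms the prefactor. The same prefactor $1/(2\pi)$ appears in the
zero-mean formula of \cite{AF}. The term $\alpha v^2/12$ carries the sign
of $M$. It agrees with the expansion in \cite{AF}, and with the
observation there that the central maximum becomes a minimum for
$\alpha>6/5$.

Some uniformity such as (\ref{UI}) is needed when the law changes with
$n$. Let $\mu_n=n^{-1/2}$, and let $\xi_j$ take each of the values
$\pm n$ with probability $1/(2n^2)$ and vanish otherwise. The variance is
one and $\alpha=1$. By Descartes' rule, the number of positive roots is at
most twice the number of negative coefficients. So $\E N_n\le1/n$ for
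large $n$, and (\ref{limit}) fails.

Aldous and Fyodorov expected the variance of $N_n$ to be universal too.
Under the assumptions of Proposition~\ref{main} with $\alpha<\infty$,
this holds for every moment. Indeed,
$0\le N_n^\nu-S_{n,h}^\nu\le N_n^\nu\,\mathbf 1\{S_{n,h}\ne N_n\}$, so
the argument for (\ref{compare}) gives
\[
\limsup_{n\to\infty}\big|\E N_n^\nu-\E S_h^\nu\big|\le C_\nu h^{1/4}
\qquad(\nu\ge1).
\]
Thus $\lim_n\E N_n^\nu$ exists and equals $\lim_{h\to0}\E S_h^\nu$, which
depends only on $\nu$, $\alpha$, $x_1$ and $x_2$.

Under the same assumptions the proof applies near $t=-1$, on replacing
$c_j$ by $(-1)^jc_j$. The bound (\ref{size}) is unchanged, and so is
Lemma~\ref{tail}, because $|\varphi|$ is even. The mean of $F_n(v)$
becomes $\mu_nn^{-1/2}\sum_j(-1)^j(1-v/n)^j=O(1/n)$. The limiting density
near $-1$ is therefore $p_0$, whatever the sign of $\mu_n$.

We obtain no rate of convergence. It would also be interesting to know
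whether (\ref{UI}) can be weakened to Lindeberg's condition,
$\E[\xi_0^2;\,|\xi_0|>\varepsilon\sqrt n]\to0$ for every $\varepsilon>0$.
That condition suffices for the Gaussian limit, so the question concerns
only the control of large values of $N_n$.

\end{document}
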